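# Optimal Fairness–Utility Trade-offs in Top-k Dynamic Learning-to-Rank with Drifting Tastes and Steady Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that gives providers exposure in proportion to merit must learn merit from clicks, and items that are not shown receive no clicks. Buying this information with a fixed rate of uniform exploration leads to unfairness bounds of order $T^{2/3}$ over $T$ users. We show that a fairness controller can supply its own exploration and achieve order $\sqrt T$.

We use the position-based click model with known position bias. An adversary may change the user population at every step, provided that each population admits a fair allocation and that a user's total relevance has constant mean $\rho$ and second moment $O(\rho^2)$. For $n$ items and $k$ fully examined slots, our controller has root-mean-square unfairness $O\big(\sqrt{(kn/(\rho\varepsilon)+k^2)T}\big)$ for any $\varepsilon\in(0,1]$ and all sufficiently large $T$. This requires no correct relevance model and no lower bound on any group's merit. If conditional relevance is a fixed member of a known finite class, the regret against an omniscient fair ranker is $O(\varepsilon kT)$. For two groups and $4k\le\rho\le n/4$, this trade-off is optimal up to constants, even for i.i.d. users. If total relevance may grow, unfairness of order $T^{2/3}$ can be unavoidable.

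## 1 Introduction

We study dynamic Learning-to-Rank (LTR) under merit-based fairness of exposure, the problem introduced by Morik, Singh, Hong and Joachims [1]. A system must serve its users well and keep each group's cumulative exposure proportional to its relevance. It learns that relevance only from clicks on its own rankings.

The FairCo controller of [1] adds an exposure deficit to each item's score and estimates merit by inverse propensity scoring (IPS). Its convergence theorem treats the merits as fixed and does not address utility. Its estimators require *overlap*, meaning that every item is examined with probability bounded away from zero. A page with $k$ slots has no overlap. There, the controller decides which merits can be measured, and the measurements in turn drive the controller.

In this paper, we analyze this closed loop and make three contributions.

1. **Fairness without overlap.** We give a controller, SoftCo, whose exposure stays within $O(\sqrt T)$ of the allocation prescribed by the *true* merits, in root mean square. This holds for any known position bias and for adversarially drifting users. It suffices that total relevance has a steady mean and a bounded second moment, and that fairness is feasible (Theorem 1).

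2. **The optimal trade-off with utility.** With a well-specified relevance model and a long enough horizon, SoftCo has regret $O(\varepsilon T)$ and unfairness $O(\sqrt{nT/\varepsilon})$ on a top-$k$ list, for fixed $k$ and $\rho$. A two-group lower bound matches the dependence on all of $n,k,\rho,\varepsilon,T$ when $4k\le\rho\le n/4$ (Theorem 2). It uses i.i.d. users, so adversarial drift costs only a constant factor. With overlap, as in [1], regret and unfairness are both $O(\sqrt T)$.

3. **The role of demand.** If total relevance can grow, the worst-case unfairness is $\Theta(T^{2/3})$, even on sequences where an omniscient ranker is exactly fair at all times (Theorem 3).

## 2 Motivation

Consider a news site with one slot and two publishers. Readers have ignored the second publisher for months, so fairness gives it almost no exposure. One day it breaks a major story. The site can notice this only by showing it.

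A natural remedy is to show a uniformly random article with probability $\varepsilon$. An irrelevant publisher then collects about $\varepsilon T$ units of unearned exposure, while the IPS error for a relevant one can be about $\sqrt{T/\varepsilon}$. Balancing the two gives $T^{2/3}$. Lowering $\varepsilon$ for publishers with a poor record looks unsafe, since under drift the past says nothing about the next user.

The following identity shows why it can be safe. Suppose that the current relevances $r$ form a probability vector over $n$ items. Let $q(d)$ be the exposure that the site believes it owes to item $d$. Show $d$ with probability $e(d)=1/(c-q(d))$, where $c$ normalizes. Then, whatever $r$ is,
$$\langle q,r-e\rangle+\sum_d \frac{r(d)}{e(d)}=n .$$
The first term is the first-order expected change of $\frac12|q|^2$. The second bounds the variance of the IPS estimate. An adversary can push the second term above $n$ only by making the first one negative, that is, by making overexposed items deserve their exposure.

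We use this identity to obtain three properties together.

- **Accuracy:** merit estimates remain accurate without overlap.
- **Fairness:** exposure follows true merit even if the relevance model is wrong.
- **Utility:** with a good model, users are served almost as well as by an omniscient fair ranker.

Sections 4 and 5 define the setting, and Section 6 gives the estimators. Section 7 presents the controller, and Section 8 proves the lower bounds.

## 3 Related Work

Merit-based exposure and its amortization are due to Singh and Joachims [2] and Biega et al. [3]. Yang and Ai [4] extend the criterion of [1] to the top $k$ positions, with positive propensities throughout the list. Kletti et al. [5], Usunier et al. [6] and Brantley et al. [7] optimize utility and exposure when relevance is known. De Pasquale et al. [8] survey the control perspective.

The closest learning guarantees concern stochastic environments. Wang et al. [9] obtain $\tilde O(\sqrt T)$ fairness and reward regret in bandits whose merits are bounded below. Their criterion determines the entire policy, so the trade-off studied here does not arise. Do et al. [10] treat contextual ranking with i.i.d. users and concave functions of the rewards actually collected. Slivkins et al. [11] and Sarkar and Sinha [12] handle long-term constraints through realizable regression models. In contrast, our fairness target depends on the relevance of items that are not shown, and we track it without a model.

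Steering a vector toward zero against an adversary is Blackwell approachability [13]. Under partial monitoring, the worst-case cumulative error for polytopes is of order $T^{2/3}$ [14]. Adaptive experiments track estimated allocations under i.i.d. responses [15]. They also control variance under arbitrary responses by clipping probabilities [16]. A trade-off between regret and estimation error is known in bandit experiments [17], and our first lower bound uses the same mechanism.

We borrow several tools. Our soft sort is the log-barrier form of inverse-gap weighting [18, 19, 20], and the regression step of our regret proof follows [19]. We also use drift-plus-penalty analysis [21], policy-aware IPS [22] and randomized pipage rounding [23]. Optimizing progress and estimator variance jointly appears in exploration by optimization [24]. To our knowledge, the new steps are to bound the IPS variance by comparison with the fair allocation itself (Lemma 5), and to keep the utility term out of the leading fairness bound (Lemma 6).

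## 4 Dynamic Learning-to-Rank with Drifting Users

The item set $\mathcal D$ has $n$ items, partitioned into groups $G_1,\dots,G_m$. For $v\in\mathbb R^n$, write $v(G)=\sum_{d\in G}v(d)$ and $Av=(v(G_1),\dots,v(G_m))$. The Euclidean norm is $|\cdot|$.

Let $\mathcal F_t$ be the full history through step $t$. At step $t$, the environment chooses a population as a function of $\mathcal F_{t-1}$. A user $(x_t,r_t)$ is drawn from it, with visible features $x_t$ and hidden relevances $r_t\in[0,1]^n$. Put
$$R_t=\mathbb E[r_t\mid\mathcal F_{t-1}],\qquad R_t(\cdot|x_t)=\mathbb E[r_t\mid\mathcal F_{t-1},x_t].$$
A constant population gives the i.i.d. users of [1]. Point-mass populations give individual sequences of users.

We call $\rho_t=R_t(\mathcal D)$ the *demand*. Throughout, we assume that known constants $\rho>0$ and $\Lambda\ge1$ satisfy
$$\rho_t\ge\rho,\qquad \mathbb E[r_t(\mathcal D)^2\mid\mathcal F_{t-1}]\le\Lambda^2\rho^2. \tag{1}$$
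In particular, $\rho_t\le\Lambda\rho$. Individual groups may have zero relevance.

### 4.1 Censored Feedback

The positions have known examination probabilities $1\ge\theta_1\ge\dots\ge\theta_n\ge0$, with sum $K>0$. The *flat top-$k$ list* has $\theta_j=1$ for $j\le k$ and $\theta_j=0$ otherwise.

After seeing $x_t$, the system draws a ranking $\sigma_t$. Item $d$ receives exposure $p_t(d)=\theta_{\operatorname{rank}(d|\sigma_t)}$. Given the ranking, the examinations $o_t(d)\sim\mathrm{Bernoulli}(p_t(d))$ are drawn independently of each other and of everything else. The system observes $c_t(d)=o_t(d)r_t(d)$.

The expected exposure vector of a random ranking lies in the polytope $\mathcal P$, the convex hull of the permutations of $\theta$. Sorting by a score vector $s$ maximizes $\langle s,\cdot\rangle$ over $\mathcal P$.

### 4.2 Measuring Utility

The utility of a ranking is $\langle r_t,p_t\rangle$. This is DCG or truncated DCG for the corresponding $\theta$.

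A *reference* is a sequence $y_t\in\mathcal P$, where $y_t$ is determined by $\mathcal F_{t-1}$ and $x_t$. It describes a personalized ranker that knows the current population. Write $\bar y_t=\mathbb E[y_t\mid\mathcal F_{t-1}]$. Regret against a reference is measured on the same users:
$$\mathrm{Reg}_\tau(y)=\mathbb E\sum_{t\le\tau}\langle R_t(\cdot|x_t),\,y_t-p_t\rangle .$$

## 5 Fairness under Drift

The cumulative merits of the groups are $S_\tau=\sum_{t\le\tau}AR_t$. Their total is $N_\tau=\sum_{t\le\tau}\rho_t$, and their shares are $\pi_\tau=S_\tau/N_\tau$. The **exposure deficit** is
$$Q_\tau=K\tau\,\pi_\tau-\sum_{t\le\tau}Ap_t ,$$
and we measure unfairness by $|Q_\tau|$. With merit averaged over time, the pairwise disparity of [1] is
$$D^E_\tau(G_i,G_j)=\frac{Q_\tau(j)}{S_\tau(j)}-\frac{Q_\tau(i)}{S_\tau(i)} .$$
So a deficit of $O(\sqrt\tau)$ gives disparity $O(\tau^{-1/2})$ between groups whose average merits are bounded below.

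We use two properties of references.

- A reference is **$B$-fair** if $\xi_\tau=K\tau\pi_\tau-\sum_{t\le\tau}A\bar y_t$ satisfies $|\xi_\tau|\le B$ almost surely for all $\tau$.
- It is **responsive** if $\bar y_t(G)\ge \frac{K}{\Lambda\rho}R_t(G)$ for every step and group. That is, current relevance earns some current exposure.

**Proposition 1 (steady demand).** *Suppose that $\rho_t$ does not depend on $t$. Suppose also that for each $t$, some $y_t\in\mathcal P$ satisfies $Ay_t=KAR_t/\rho_t$. Then these vectors form a $0$-fair, responsive reference.*

*Proof.* We have $K\tau\pi_\tau=\sum_{t\le\tau}KAR_t/\rho_t$, and $\rho_t\le\Lambda\rho$. ∎

The second hypothesis says that each population admits a fair allocation. For i.i.d. users it is necessary for $Q_\tau/\tau\to0$, because $A\mathcal P$ is compact. It is automatic when only $k$ positions are visible and every group has at least $k$ items, since the list can be filled from a randomly chosen group.

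## 6 Estimators without Overlap

### 6.1 Estimating Merit

The controller will choose a strictly positive $e_t\in\mathcal P$ and draw a ranking as follows.

**Lemma 1.** *For every $e\in\mathcal P$, there is a random ranking whose exposure vector $p$ satisfies $\mathbb Ep=e$ and $\mathbb E[p(d)p(d')]\le e(d)e(d')$ for $d\ne d'$.*

*Proof.* We use pipage rounding [23]. Every edge of $\mathcal P$ is parallel to a difference of two coordinate vectors. If the current point is not a vertex, take an edge direction of the smallest face containing it. Move along this direction to one of the two boundary points of the face, with probabilities that preserve the mean. The dimension of the face drops, so a vertex is reached within $n-1$ moves. A product of two distinct coordinates is concave along each such direction, so its expectation never increases. ∎

Following [22], define
$$\hat r_t(d)=\frac{c_t(d)}{e_t(d)},\qquad \hat S_\tau=\sum_{t\le\tau}A\hat r_t .$$
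Given $\mathcal F_{t-1}$, $x_t$ and $r_t$, the vector $\hat r_t$ has mean $r_t$. By Lemma 1, every $I\subseteq\mathcal D$ satisfies
$$\mathbb E[\hat r_t(I)^2\mid\mathcal F_{t-1},x_t,r_t]\le r_t(I)^2+\sum_{d\in I}\frac{r_t(d)}{e_t(d)} . \tag{2}$$

Let $\hat\pi_\tau$ be $\hat S_\tau$ normalized to sum to one, or the uniform vector if $\hat S_\tau=0$. The estimated deficit is
$$q_\tau=K\tau\hat\pi_\tau-\sum_{t\le\tau}Ap_t,\qquad q_0=0 .$$

### 6.2 Estimating Personalized Relevance

Any method may supply predictions $u_t\in[0,1]^n$ from $x_t$ and the observed past. Its quality enters only the utility guarantee, through
$$\mathrm{Err}_\tau=\mathbb E\sum_{t\le\tau}\sum_d e_t(d)\big(u_t(d)-R_t(d|x_t)\big)^2 .$$
This error is weighted by the system's own exposure, so it can be small without overlap.

**Lemma 2.** *Suppose that $R_t(d|x)=R(d|x)$ for all $t$, where $R$ belongs to a known finite class $\mathcal H$ of $[0,1]$-valued functions. Then exponential weighting achieves $\mathrm{Err}_\tau\le(32+16K)\ln|\mathcal H|$, however the distribution of $x_t$ changes.*

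The argument is standard and is given in Appendix A.

## 7 Controlling Fairness and Variance Together

For scores $s\in\mathbb R^n$ and a temperature $\delta>0$, define the *soft sort*
$$\mathrm{Soft}_\delta(s)=\arg\max_{e\in\mathcal P}\Big\{\langle s,e\rangle+\delta\sum_d\ln e(d)\Big\}.$$
The maximizer is unique, and it is positive because $\mathcal P$ contains the constant vector $K/n$. It is a Bregman projection onto $\mathcal P$ and can be computed by sorting and pooling adjacent violators [25].

**Lemma 3.** *If $e=\mathrm{Soft}_\delta(s)$, then every $y\in\mathcal P$ satisfies*
$$\langle s,y-e\rangle+\delta\sum_d\frac{y(d)}{e(d)}\le\delta n .$$

*Proof.* This is the optimality condition $\sum_d\big(s(d)+\delta/e(d)\big)\big(y(d)-e(d)\big)\le0$. ∎

The controller takes a parameter $\varepsilon\in(0,1]$ and a tolerance $B\ge0$. Define
$$\omega=\max\Big\{\theta_n,\frac{\varepsilon K}{n}\Big\},\qquad \nu=\frac{K^2}{\rho\,\omega}+K^2+KB,\qquad \lambda=\frac{\varepsilon K}{\nu},\qquad \tau_0=\frac{m^3\nu}{(\varepsilon K)^2}.$$

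**Algorithm SoftCo.** For each user $t$:

1. Set $\mathrm{err}_t=A^\top q_{t-1}$, which assigns to each item its group's estimated deficit.
2. Compute $a_t=\mathrm{Soft}_{96\Lambda^3K/n}(\lambda\,\mathrm{err}_t)$.
3. Compute $b_t=\mathrm{Soft}_{\varepsilon K/n}(u_t+\lambda\,\mathrm{err}_t)$.
4. Draw a ranking with mean exposure $e_t=\varepsilon a_t+(1-\varepsilon)b_t$ by Lemma 1.
5. Observe the clicks and compute $q_t$.

The vector $b_t$ is a softened version of FairCo's score rule. The vector $a_t$ ignores the user's features, so it also measures an item's relevance to users who would not otherwise see it. It has no fixed floor: a group's share of $a_t$ tends to zero as the group becomes more overexposed.

**Theorem 1.** *Assume (1). Suppose that a $B$-fair reference exists, and that either it is responsive or $\theta_n\ge\varepsilon K/n$. There is a constant $C$ depending only on $\Lambda$ such that, for any predictions $u_t$ and every $\tau\ge1$, SoftCo satisfies:*

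*(a)* $\;\mathbb E|\hat S_\tau-S_\tau|^2\le C(\rho/K)^2\,\nu\tau$;

*(b)* $\;\mathbb E|Q_\tau|^2\le C\nu\min\{\tau/\varepsilon,\ \tau+\tau_0\}$;

*(c) for every $B$-fair reference $y$,*
$$\mathrm{Reg}_\tau(y)\le C\varepsilon K(\tau+\tau_0)+\frac{n}{2\varepsilon K}\,\mathrm{Err}_\tau .$$

The proof is in Appendix B. Substituting parameters gives the following cases.

**Corollary 1.** *Assume (1) and the hypotheses of Proposition 1, and take $B=0$. For the regret bounds, which hold against every $0$-fair reference, also assume the setting of Lemma 2.*

1. *With $\varepsilon=1$, we have $\mathbb E|Q_\tau|^2\le C(Kn/\rho+K^2)\tau$ for every $\tau$, every position bias and any number of groups.*
2. *On a flat top-$k$ list with $k<n$, if $T\ge\max\{\tau_0,\ n\ln|\mathcal H|/(\varepsilon^2k)\}$, then*
$$\mathbb E|Q_T|^2\le C\Big(\frac{kn}{\rho\varepsilon}+k^2\Big)T,\qquad \mathrm{Reg}_T\le C\varepsilon kT .$$
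3. *If $\theta_n>0$ and $\varepsilon=T^{-1/2}$, then $\mathbb E|Q_T|^2=O(T)$ and $\mathrm{Reg}_T=O(\sqrt T)$ as $T\to\infty$ with the other parameters fixed.*

The third case includes the i.i.d. setting with overlap considered in [1].

## 8 Lower Bounds

Both lower bounds use Le Cam's two-point method. Suppose that two environments prescribe deterministic fair exposures for $G_1$ that differ by $\Delta$ at some time. Suppose also that the laws of the algorithm's transcript up to that time have KL divergence at most $1/2$. Then
$$\mathbb E|Q|\ge\Delta/4\quad\text{at that time, in one of the two environments.} \tag{3}$$
Indeed, for any transcript the two absolute deficits of $G_1$ sum to at least $\Delta$. By Pinsker's inequality, the two laws share mass at least $1/2$.

We also use the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

### 8.1 Can any algorithm achieve a better trade-off?

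**Theorem 2.** *Consider a flat top-$k$ list with two groups of $n/2$ items. Let $4k\le\rho\le n/4$, $\varepsilon\in(0,1]$ and $T\ge n/(\rho\varepsilon k)$. There are four i.i.d. populations without user features, each with demand $\rho$, satisfying (1) with $\Lambda=2$, and each with a $0$-fair responsive reference, for which the following holds. Any algorithm with regret at most $\varepsilon kT$ against these references has, on one of the populations,*
$$\mathbb E|Q_T|\ge\frac1{65}\sqrt{\Big(\frac{kn}{\rho\varepsilon}+k^2\Big)T}.$$

*Proof.* Each group contains $k$ *hits*, which are always relevant, and $L=n/2-k$ *tail items*. Put $h=(\rho-2k)/(n-2k)$. Then $h\le\rho/n\le1/4$ and $Lh\ge\rho/4$.

We construct two pairs of populations. In each pair, tail items have mean relevance $h(1\pm\delta)$ in $G_1$ and $h(1\mp\delta)$ in $G_2$, for some $\delta\le1/2$. The demand is $\rho$, and the fair exposure of $G_1$ at time $T$ is $kT(\frac12\pm Lh\delta/\rho)$. Hence $\Delta\ge kT\delta/2$.

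The reference shows the $k$ hits of $G_i$ with probability $R(G_i)/\rho$. It is $0$-fair and responsive, and it has utility $k$ per step.

*First pair.* Tail relevances are independent Bernoulli variables, and $\delta^2=n/(52\rho\varepsilon kT)$. Each displayed tail item costs at least $1/2$ in expected utility. So at most $2\varepsilon kT$ tail items are displayed in expectation. Each contributes KL divergence at most
$$\frac{4h^2\delta^2}{(h/2)(5/8)}\le\frac{13\rho\delta^2}{n}.$$
By the chain rule, the total is at most $1/2$. Thus (3) gives $\mathbb E|Q_T|\ge kT\delta/8\ge\frac1{58}\sqrt{knT/(\rho\varepsilon)}$.

*Second pair.* Each user prefers $G_1$ with probability $(1\pm\delta)/2$ and $G_2$ otherwise. Tail items of the preferred group are independently relevant with probability $2h$, and the other tail items are irrelevant. Take $\delta^2=1/(12T)$. Even if all preferences are revealed, the divergence is at most $4T\delta^2/(1-\delta^2)\le1/2$. Thus $\mathbb E|Q_T|\ge k\sqrt T/28$.

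In all four populations, $r_t(\mathcal D)$ has variance at most $\rho$, so (1) holds with $\Lambda=2$. The two bounds combine to give the claim because $58^2+28^2\le65^2$. ∎

These populations satisfy the hypotheses of Corollary 1 with $|\mathcal H|\le4$. Running SoftCo with $\varepsilon/C$ therefore matches Theorem 2 up to a constant at long horizons. For fixed $k$ and $\rho$, the frontier is
$$\text{regret}\times(\text{unfairness})^2\asymp nT^2 .$$
The trade-off exists because a group's merit includes items that the best fair ranking never shows.

### 8.2 Can the condition on demand be dropped?

Steady demand was used to obtain a responsive reference. Without one, feasibility alone does not give the $\sqrt T$ rate.

**Theorem 3.** *(a) Consider one slot and two items in separate groups. For every $T\ge1$, there are two fixed sequences of $2T$ populations, satisfying (1) with $\rho=1/4$ and $\Lambda=8$, each with a $0$-fair reference. On one of them, any given algorithm has $\max\{\mathbb E|Q_T|,\mathbb E|Q_{2T}|\}\ge T^{2/3}/24$.*

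*(b) Assume only (1) and the existence of a $B$-fair reference. Replace $a_t$ in SoftCo by the constant vector $K/n$, and take $\varepsilon=T^{-1/3}$. Then $\max_{\tau\le T}\mathbb E|Q_\tau|^2=O(T^{4/3})$, with the other parameters fixed.*

*Proof of (a).* Relevances are independent Bernoulli variables. For $t\le T$, both means are $1/8$. For $T<t\le2T$, let
$$R_t(1)=\frac{1+\iota}{8},\qquad R_t(2)=\frac{2t-1}{4T}-\frac18,$$
where $\iota=0$ in one sequence and $\iota=\delta:=T^{-1/3}$ in the other.

Up to time $T$, the fair cumulative exposure of item 1 is $t/2$. At time $t=sT$ with $s\in[1,2]$, it is
$$T\Big(\frac12+\iota f(s)\Big),\qquad f(s)=\frac{(s-1)(s-\frac12)}{2s^2+\iota(s-1)} .$$
The function $f$ is increasing, because
$$\frac1{f(s)}=2\cdot\frac{s}{s-1}\cdot\frac{s}{s-\frac12}+\frac{\iota}{s-\frac12}$$
is decreasing. Also $f'(s)\le(2s-\frac32)/(2s^2)\le1$. So the fair exposure has increments in $[0,1]$, and a $0$-fair reference exists. Since $f(2)\ge1/6$, the two targets at time $2T$ differ by at least $\delta T/6$.

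Let $D$ be the largest of $\mathbb E|Q_T|$ and $\mathbb E|Q_{2T}|$ over both sequences. We may assume $D\le T^{2/3}$. When $\iota=0$, the target of item 1 is constant after time $T$. So item 1 is displayed at most $2D$ times in expectation after time $T$. The KL divergence is therefore at most
$$2D\cdot\mathrm{kl}\Big(\frac18,\frac{1+\delta}8\Big)\le\frac{D\delta^2}{3}\le\frac12 .$$
By (3), $D\ge\delta T/24$. ∎

In this example, item 1 stays relevant but earns no further exposure, because its competitor keeps growing. Every measurement of its merit is then unearned exposure. Part (b) is proved at the end of Appendix B.

## 9 Conclusions

Under steady demand and feasible fairness, the exposure that a group earns is enough to measure its merit, even when tastes change adversarially. SoftCo uses this fact to remove the overlap assumption. With a well-specified relevance model, it attains the optimal long-horizon trade-off between fairness and utility on flat top-$k$ lists in the range of Theorem 2.

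Our guarantees hold in expectation, concern exposure rather than impact, and require a known position bias. We do not claim that $\tau_0$ or the dependence on $B$ and $\Lambda$ is optimal.

## A Learning the Relevance Model

*Proof of Lemma 2.* Let $\chi=1/(8+4K)$ and
$$\ell_t(f)=\sum_d\big[p_t(d)f(d|x_t)^2-2c_t(d)f(d|x_t)\big].$$
Let $u_t$ be the average of $f(\cdot|x_t)$ under weights proportional to $\exp(-\chi\sum_{s<t}\ell_s(f))$.

Fix $f$ and $t$, and drop the time index. Put $\Delta=f-R$ and $W=\sum_dp(d)\Delta(d)^2\le K$. Then
$$\ell(f)-\ell(R)=W-2Y_1-2Y_2,$$
where
$$Y_1=\sum_d\Delta(d)r(d)\big(o(d)-p(d)\big),\qquad Y_2=\sum_dp(d)\Delta(d)\big(r(d)-R(d|x)\big).$$

Condition on the past, $x$ and $\sigma$. Given $r$, independence of the examinations and the bound $e^s-1-s\le s^2$ for $|s|\le1$ give $\mathbb Ee^{2\chi Y_1}\le e^{4\chi^2W}$. The variable $Y_2$ is centered and $|Y_2|\le\sqrt{KW}$, so Hoeffding's lemma gives $\mathbb Ee^{2\chi Y_2}\le e^{2\chi^2KW}$. Hence
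$$\mathbb Ee^{-\chi(\ell(f)-\ell(R))}\le e^{-\chi W/2}\le1-\chi W/4 .$$

The potential $\ln\sum_f\exp\big(-\chi\sum_{s\le t}(\ell_s(f)-\ell_s(R))\big)$ starts at $\ln|\mathcal H|$ and is nonnegative. By Jensen's inequality, its expected decrease in a step is at least $\chi/4$ times the weighted average of $W$. By convexity, that average is at least $\sum_dp(d)(u(d)-R(d|x))^2$. Since $p_t$ has conditional mean $e_t$, summing gives $\mathrm{Err}_\tau\le(4/\chi)\ln|\mathcal H|$. ∎

## B Convergence of the SoftCo Controller

We first set up notation and three lemmas, and then prove Theorem 1. The constant $C$ depends only on $\Lambda$ and may change from line to line. Write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$ and
$$w=\frac K\rho,\qquad\gamma=\frac1\lambda=\frac{\nu}{\varepsilon K},\qquad\alpha=\frac{96\Lambda^3\nu}{\varepsilon n},\qquad\beta=\frac\nu n .$$
Multiplying scores and temperatures by $\gamma$ gives
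$$a_t=\mathrm{Soft}_\alpha(A^\top q_{t-1}),\qquad b_t=\mathrm{Soft}_\beta(\gamma u_t+A^\top q_{t-1}).$$
For each $t$ these scores are bounded, so Lemma 3 bounds $e_t$ away from zero. All expectations below are therefore finite.

Define the variance terms
$$v_t=w^2\,\mathbb E\Big[r_t(\mathcal D)^2+\sum_d\frac{r_t(d)}{e_t(d)}\Big]\ge K^2,\qquad V_t=\sum_{s\le t}v_s .$$
The estimation error $M_t=\hat S_t-S_t$ and its coordinate sum $\mu_t$ are martingales. By (2), their increments have norm at most $\sqrt{v_t}/w$. Thus
$$w\|M_t\|\le\sqrt{V_t},\qquad w\|\mu_t\|\le\sqrt{V_t}. \tag{4}$$

Next we linearize the estimated target. Put $w_t=Kt/N_t\le w$ and $J_t=w_t(I-\pi_t\mathbf 1^\top)$. Both are $\mathcal F_{t-1}$-measurable. The identity $\hat\pi_t-\pi_t=(M_t-\mu_t\hat\pi_t)/N_t$ holds even when $\hat S_t=0$. It gives
$$q_t=Q_t+J_tM_t+\zeta_t,\qquad\zeta_t=-\frac{w_t\mu_t}{N_t}\,(M_t-\mu_t\hat\pi_t).$$
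Since $Kw_t/N_t\le w^2/t$, (4) and Cauchy–Schwarz yield
$$\|J_tM_t\|\le2\sqrt{V_t},\qquad K\,\mathbb E|\zeta_t|\le 2V_t/t. \tag{5}$$

For a $B$-fair reference $y$, define
$$X_t=q_t-\xi_t-\zeta_t=Q_t-\xi_t+J_tM_t=\sum_{s\le t}A(\bar y_s-p_s)+J_tM_t , \tag{6}$$
with all terms zero at $t=0$. Since $|\xi_t|\le\min\{B,2Kt\}$, we also have $|\xi_t|^2\le2\nu t$.

**Lemma 4 (drift).** *Let $Z\subseteq\mathbb R^m$ be closed and convex with $0\in Z$. Let $g(x)=x-\operatorname{proj}_Z(x)$ and $\phi_t=\frac12\mathbb E|g(X_t)|^2$. For every $B$-fair reference and every $t\ge1$,*
$$\phi_t-\phi_{t-1}\le\mathbb E\langle g(q_{t-1}),A(\bar y_t-e_t)\rangle+2\nu+16v_t+\frac{24\Lambda^2V_{t-1}+4\Lambda\sqrt{2\phi_{t-1}V_{t-1}}}{t}.$$

*Proof.* By (6),
$$X_t-X_{t-1}=A(\bar y_t-p_t)+J_t(M_t-M_{t-1})+h_t,$$
where $h_t=(J_t-J_{t-1})M_{t-1}$ and $h_1=0$. For $t\ge2$,
$$|w_t-w_{t-1}|=\frac K{N_t}\Big|1-\frac{(t-1)\rho_t}{N_{t-1}}\Big|\le\frac{w\Lambda}t,\qquad|\pi_t-\pi_{t-1}|=\frac{|AR_t-\rho_t\pi_{t-1}|}{N_t}\le\frac{2\Lambda}t .$$
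Moreover,
$$h_t=(w_t-w_{t-1})(M_{t-1}-\mu_{t-1}\pi_t)-w_{t-1}\mu_{t-1}(\pi_t-\pi_{t-1}).$$
So (4) gives $\|h_t\|\le4\Lambda\sqrt{V_{t-1}}/t$. Each of the other two terms of the increment has norm at most $2\sqrt{v_t}$. Hence
$$\tfrac12\|X_t-X_{t-1}\|^2\le16v_t+16\Lambda^2V_{t-1}/t .$$

The function $\frac12|g|^2$ has gradient $g$, and $g$ is 1-Lipschitz. The martingale increment is conditionally centered, and $p_t$ has conditional mean $e_t$. Therefore
$$\phi_t-\phi_{t-1}\le\mathbb E\langle g(X_{t-1}),A(\bar y_t-e_t)\rangle+\sqrt{2\phi_{t-1}}\,\|h_t\|+\tfrac12\|X_t-X_{t-1}\|^2 .$$

Finally, $|A(\bar y_t-e_t)|\le2K$. By (5) and (6), replacing $g(X_{t-1})$ with $g(q_{t-1})$ costs at most
$$2K\big(B+\mathbb E|\zeta_{t-1}|\big)\le2\nu+8V_{t-1}/t .$$
Adding these bounds proves the lemma. ∎

The next lemma shows that the barrier term of Lemma 3, evaluated at a fair reference, dominates the IPS variance.

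**Lemma 5 (variance).** *The reference assumed in Theorem 1 satisfies*
$$\alpha\,\mathbb E\sum_d\frac{\bar y_t(d)}{a_t(d)}\ge\frac{96\Lambda^2}{\varepsilon}\,(v_t-\Lambda^2\nu).$$

*Proof.* If $\theta_n\ge\varepsilon K/n$, then $e_t(d)\ge\omega$ for all $d$. By (1), $v_t\le\Lambda^2K^2+\Lambda K^2/(\rho\omega)\le\Lambda^2\nu$, so the right side is nonpositive.

Otherwise, the reference is responsive and $\nu\ge wn/\varepsilon$. So $\alpha\ge96\Lambda^3w/\varepsilon^2$. The vector $a_t$ is $\mathcal F_{t-1}$-measurable. It is also constant within each group, by symmetry and uniqueness of the maximizer. Applying responsiveness group by group, and then $e_t\ge\varepsilon a_t$, gives
$$\alpha\,\mathbb E\sum_d\frac{\bar y_t(d)}{a_t(d)}\ge\frac{96\Lambda^2w^2}{\varepsilon^2}\,\mathbb E\sum_d\frac{R_t(d)}{a_t(d)}\ge\frac{96\Lambda^2}{\varepsilon}\,w^2\,\mathbb E\sum_d\frac{r_t(d)}{e_t(d)}\ge\frac{96\Lambda^2}{\varepsilon}(v_t-\Lambda^2K^2).$$
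Since $K^2\le\nu$, the claim follows. ∎

The utility scores can cost $\gamma K=\nu/\varepsilon$ per step in the plain quadratic potential. To remove this cost, we measure distance from a set that absorbs them. Let $Z_*$ be the convex hull of the permutations of the vector $\big(\gamma(i-\frac{m+1}2)\big)_{i=1}^m$. It contains $0$, and its points have squared norm at most $m^3\gamma^2=\nu\tau_0$.

**Lemma 6 (dead zone).** *Let $q\in\mathbb R^m$, $u\in[0,1]^n$, $z=q-\operatorname{proj}_{Z_*}(q)$ and $e=\mathrm{Soft}_\delta(\gamma u+A^\top q)$. Then $\langle z,A(y-e)\rangle\le\delta n$ for every $y\in\mathcal P$.*

*Proof.* The projection $q^\circ=q-z$ maximizes $\langle z,\cdot\rangle$ over $Z_*$, so it is a convex combination of maximizing vertices. If $z_i>z_j$, then coordinate $i$ of each such vertex exceeds coordinate $j$ by at least $\gamma$, since otherwise a swap would improve it. Hence $q^\circ_i\ge q^\circ_j+\gamma$.

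Let $s=\gamma u+A^\top q^\circ$. It follows that $(A^\top z)(d)>(A^\top z)(d')$ implies $s(d)\ge s(d')$. So one ranking sorts both $A^\top z$ and $s$. Its exposure vector $y^*$ maximizes both linear functions over $\mathcal P$. Therefore
$$\langle z,A(y-e)\rangle\le\langle A^\top z,y^*-e\rangle\le\langle A^\top z+s,\,y^*-e\rangle\le\delta n,$$
where the last step is Lemma 3. ∎

### Proof of Theorem 1

**Step 1: variance.** Use the reference assumed in the theorem, and write $q=q_{t-1}$. Lemma 3 for $b_t$, with comparator $a_t$, gives $\langle q,A(a_t-b_t)\rangle\le\beta n+\gamma K\le2\nu/\varepsilon$. Lemma 3 for $a_t$, with comparator $\bar y_t$, then gives
$$\langle q,A(\bar y_t-e_t)\rangle=\langle q,A(\bar y_t-a_t)\rangle+(1-\varepsilon)\langle q,A(a_t-b_t)\rangle\le\alpha n-\alpha\sum_d\frac{\bar y_t(d)}{a_t(d)}+\frac{2\nu}\varepsilon .$$

Insert this and Lemma 5 into Lemma 4 with $Z=\{0\}$. Using $4\Lambda\sqrt{2\phi V}\le\phi/2+16\Lambda^2V$, we obtain
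$$\phi_t-\phi_{t-1}+\frac{80\Lambda^2}{\varepsilon}v_t\le\frac{196\Lambda^4\nu}{\varepsilon}+\frac{\phi_{t-1}+80\Lambda^2V_{t-1}}{2t}.$$
Thus $U_t=\phi_t+80\Lambda^2V_t/\varepsilon$ satisfies $U_0=0$ and
$$U_t\le\Big(1+\frac1{2t}\Big)U_{t-1}+\frac{196\Lambda^4\nu}{\varepsilon}.$$
By induction, $U_t\le392\Lambda^4\nu t/\varepsilon$. Therefore
$$V_t\le5\Lambda^2\nu t,\qquad\|X_t\|^2\le C\nu t/\varepsilon. \tag{7}$$

With (4), this proves (a). By (5), (6) and (7),
$$\|Q_t\|\le\|X_t\|+C\sqrt{\nu t}, \tag{8}$$
which gives the first bound in (b).

**Step 2: fairness.** Apply Lemma 4 with $Z=Z_*$, and call its potential $\psi_t$. Lemma 6 applies to $b_t$, and also to $a_t$ with $u=0$. So
$$\langle g(q_{t-1}),A(\bar y_t-e_t)\rangle\le\varepsilon\alpha n+\beta n\le97\Lambda^3\nu .$$
With (7), this gives
$$\psi_t-\psi_{t-1}\le C\nu+16v_t+C\sqrt{\nu\psi_{t-1}/t}.$$
Let $\psi^*=\max_{t\le\tau}\psi_t$. Summing yields $\psi^*\le C\nu\tau+C\sqrt{\nu\tau\psi^*}$, and hence $\psi^*\le C\nu\tau$. Adding the radius of $Z_*$ gives
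$$\|X_\tau\|^2\le C\nu(\tau+\tau_0). \tag{9}$$
Together with (8), this completes (b).

**Step 3: utility.** Now let $y$ be any $B$-fair reference. Its process (6) differs from the previous one by at most $2\sqrt{2\nu t}$, so it also satisfies (9). Sum Lemma 4 for this reference with $Z=\{0\}$, and use $\phi_\tau\ge0=\phi_0$. Since $q_{t-1}$ is $\mathcal F_{t-1}$-measurable, we may replace $\bar y_t$ by $y_t$. This gives
$$\sum_{t\le\tau}\mathbb E\langle q_{t-1},A(e_t-y_t)\rangle\le C\nu\tau+C\nu\sum_{t\le\tau}\sqrt{\frac{t+\tau_0}t}\le C\nu(\tau+\tau_0). \tag{10}$$

Fix $t$ and drop the index. Write $q=q_{t-1}$, $R=R_t(\cdot|x_t)$, $\Delta=R-u$ and $\eta=\varepsilon K/n$. Lemma 3 for $b$ gives
$$\langle u,y-b\rangle\le\lambda\langle q,A(b-y)\rangle+\eta n-\eta\sum_d\frac{y(d)}{b(d)} .$$
The AM–GM inequality and $y(d)\le1$ give
$$\langle\Delta,y\rangle\le\eta\sum_d\frac{y(d)}{b(d)}+\frac1{4\eta}\sum_db(d)\Delta(d)^2,\qquad-\langle\Delta,b\rangle\le\eta K+\frac1{4\eta}\sum_db(d)\Delta(d)^2 .$$
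Adding the three inequalities and using $K\le n$, we get
$$\langle R,y-b\rangle\le\lambda\langle q,A(b-y)\rangle+2\varepsilon K+\frac1{2\eta}\sum_db(d)\Delta(d)^2 .$$

By Lemma 3 for $a$,
$$(1-\varepsilon)\langle q,A(b-y)\rangle=\langle q,A(e-y)\rangle+\varepsilon\langle q,A(y-a)\rangle\le\langle q,A(e-y)\rangle+\varepsilon\alpha n .$$
We also have $\langle R,y-a\rangle\le K$, $(1-\varepsilon)b\le e$ and $\lambda\alpha n=96\Lambda^3K$. Combining these facts,
$$\langle R,y-e\rangle\le\lambda\langle q,A(e-y)\rangle+(3+96\Lambda^3)\,\varepsilon K+\frac n{2\varepsilon K}\sum_de(d)\Delta(d)^2 .$$
Take expectations, sum over $t$, and apply (10) with $\lambda\nu=\varepsilon K$. This proves (c). ∎

### Proof of Theorem 3(b)

With $a_t\equiv K/n$ we have $e_t(d)\ge\omega$. So $v_t\le\Lambda^2\nu$, as in Lemma 5, and (8) still holds. Lemma 4 did not use the form of $a_t$, so we can repeat Step 2.

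The contribution of $a_t$ to the inner product is now at most
$$2\varepsilon K\,\mathbb E|g(q_{t-1})|\le2\varepsilon K\sqrt{2\psi_{t-1}}+C\nu,$$
by (5) and (6). Hence $\psi^*\le C\nu\tau+C(\sqrt{\nu\tau}+\varepsilon K\tau)\sqrt{\psi^*}$, which gives
$$\mathbb E|Q_\tau|^2\le C\nu(\tau+\tau_0)+C(\varepsilon K\tau)^2 .$$
For $\varepsilon=T^{-1/3}$, we have $\nu=O(T^{1/3})$ and $\tau_0=O(T)$. The right side is then $O(T^{4/3})$ for all $\tau\le T$. ∎
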